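# Optimal size of deep ReLU networks for functions of the projection onto a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well ReLU networks with $P$ nonzero parameters approximate $f=g\circ\pi_{\mathcal M}$, where $\pi_{\mathcal M}$ is the nearest-point projection onto a $d$-dimensional manifold in $\mathbb R^D$ and $g$ is $\alpha$-Hölder. The error is measured uniformly on the tube whose radius is a fraction $q<1$ of the local reach. Cloninger and Klock proved a bound of order $(1-q)^{-10\alpha}(P/\log^2P)^{-\alpha/d}$. Under their assumptions, we show that the exact worst-case order is $(1-q)^{-\alpha(d-1)/(2d)}P^{-2\alpha/d}$ for $d\ge2$, and $\log^\alpha(2/(1-q))\,P^{-2\alpha}$ for curves. If skip connections are allowed, the optimal size grows like $\sqrt D$. We also find the exact rate for smoother targets, where passing from the manifold to the tube costs one derivative of the manifold.

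## 1 Introduction

The approximation of smooth functions on a cube by ReLU networks is now well understood. With $P$ parameters and logarithmic depth, the error for $\alpha$-Hölder functions of $D$ variables is of order $P^{-\alpha/D}$ up to logarithms [20]. Deeper networks can store many bits in one weight, and they reach the optimal order $P^{-2\alpha/D}$ [21, 22, 17]. Sharp bounds in terms of width and depth are given in [12].

For functions on a $d$-dimensional manifold, $d$ takes the place of $D$ in the exponent [15, 14]. The squared rate is known in this setting too, up to logarithms [10, 13]. The result of Nagler and Langer [13] also applies to neighborhoods of low-dimensional sets, provided that their thickness shrinks with the target accuracy.

Cloninger and Klock [5] placed the low-dimensional structure in the function instead of its domain. They studied $f=g\circ\pi_{\mathcal M}$ on a full-dimensional tube $\mathcal M(q)$ of fixed relative radius $q<1$. Their main theorem gives error $O((1-q)^{-2\alpha}\varepsilon^\alpha)$ with about $((1-q)^{-8d}+D)\varepsilon^{-d}$ parameters, times logarithms. Shen, Havrilla, Lai, Cloninger and Liao [16] realized the same approximant by transformers, reaching error $\varepsilon^\alpha$ with $O(D(1-q)^{-2d}\varepsilon^{-d})$ attention heads. For smoother manifolds, networks of intrinsic size for the projection and for a related proximal map were recently constructed in [7] and [8].

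### 1.1 What the existing bounds leave open

**The rate.** The exponent in [5] is optimal at polylogarithmic depth. The known squared rates do not extend it to larger depth, because the tube has dimension $D$ and a reach bound controls only the Lipschitz constant of $\pi_{\mathcal M}$.

**The width of the tube.** This Lipschitz constant can be as large as $(1-q)^{-1}$, so some deterioration as $q\to1$ is expected. We know of no earlier lower bound that quantifies it.

**The ambient dimension.** The network has to encode the normal spaces of $\mathcal M$. It was suggested in [5] that a size linear in $D$ may be unavoidable.

### 1.2 Contribution

Throughout we write
$$
\eta:=1-q,\qquad \Lambda:=\begin{cases}\log(2/\eta),&d=1,\\ \eta^{-(d-1)/2},&d\ge2.\end{cases}
$$

**Hölder targets.** The table shows the leading term of the size needed for error $\varepsilon^\alpha$ on manifolds of bounded volume. All rows concern the class of [5].

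| Result | Depth | Nonzero parameters |
|---|---|---|
| [5] | polylogarithmic | $(\eta^{-10d}+D\eta^{-2d})\,\varepsilon^{-d}\times$ logarithms |
| Theorem 3, part 1 | logarithmic | $D\eta^{-(d-1)/2}\varepsilon^{-d}$ |
| Theorem 3, part 2 | unrestricted | $D\sqrt\Lambda\,\varepsilon^{-d/2}$ |
| the same, with skip connections | unrestricted | $\sqrt{D\Lambda}\,\varepsilon^{-d/2}$ |

We prove that the last two rows are optimal jointly in $\varepsilon$ and $q$, with no logarithmic gap. The last row is also optimal jointly in $\varepsilon$ and $D$, and for curves it is optimal in all three parameters. The main new ingredient is geometric: the projection can be located by comparing distances to points on a codimension-one skeleton of $\mathcal M$.

**Smoother targets.** If $\mathcal M$ has smoothness $\beta\ge2$ and $g$ has smoothness $\alpha\in[1,\beta]$, the exact rate is $P^{-2\min\{\alpha,\beta-1\}/d}$ on every tube with $q>0$. On the manifold itself it is $P^{-2\alpha/d}$.

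### 1.3 Organization of the paper

Sections 2 and 3 state the results, and Section 4 collects the network tools. Sections 5 to 7 contain the proofs. Section 8 lists open questions, and the Appendix proves the auxiliary lemmas.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,r)$ for the open ball, $\#$ for cardinality, and $t_+=\max\{t,0\}$. An *$r$-net* of a set is a maximal subset with pairwise distances greater than $r$. Every point of the set is then within distance $r$ of the net. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

**Definition 1.** A *layered network* is an alternating composition of affine maps and the coordinatewise ReLU, as in [5]. In a *network with skip connections*, each affine map may read the input and all earlier layers. In both cases $P(\Phi)$ is the number of nonzero weights and biases, and $B(\Phi)$ is their largest absolute value.

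## 2 Main result: Hölder targets

**Preparatory material from differential geometry.** Let $\mathcal M\subset\mathbb R^D$ be a compact connected $C^2$ submanifold without boundary, of dimension $1\le d<D$, with geodesic metric $d_{\mathcal M}$ and volume $V$. Let $A(v)\in\mathbb R^{D\times d}$ be an orthonormal tangent basis at $v$. Put $\Pi_v=A(v)A(v)^\top$ and $\Pi_v^\perp=I-\Pi_v$.

The medial axis is the set of points with more than one nearest point in $\mathcal M$. Its distance from $v\in\mathcal M$ is the local reach $\tau(v)$, and $\tau_{\mathcal M}=\min_v\tau(v)>0$ is the reach. For $q\in[0,1)$ let
$$
\mathcal M(q):=\{v+u:\ v\in\mathcal M,\ \Pi_vu=0,\ |u|\le q\tau(v)\}. \tag{1}
$$
The inequality is strict in [5]. For $q>0$ our results hold with either convention.

**Lemma 2.** Let $v,y\in\mathcal M$.

1. If $y,x'\in B(v,\tau(v))$ and $\Pi_y(x'-y)=0$, then $\pi_{\mathcal M}(x')=y$.
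2. The function $\tau$ is $1$-Lipschitz and bounded by the Euclidean diameter of $\mathcal M$.
3. We have $|\Pi_v^\perp(y-v)|\le|y-v|^2/(2\tau(v))$. In particular, the second fundamental form at $v$ has norm at most $1/\tau(v)$.
4. If $x=v+u$ as in (1), then $\pi_{\mathcal M}(x)=v$ and
$$
\eta|y-v|^2\le|x-y|^2-|x-v|^2\le2|y-v|^2. \tag{2}
$$

These facts go back to Federer [6]. A proof is given in Section 9.1.

**Main result.** We use the function class of [5].

**Class 1.** $f=g\circ\pi_{\mathcal M}$ on $\mathcal M(q)\subseteq[0,1]^D$, where $g:\mathcal M\to[0,1]$ satisfies $|g(v)-g(v')|\le L\,d_{\mathcal M}(v,v')^\alpha$ for some $\alpha\in(0,1]$ and $L>0$.

**Theorem 3.** Let $f$ be of Class 1 and $0<\varepsilon\le\sqrt\eta\,\tau_{\mathcal M}$. Put
$$
N:=V\varepsilon^{-d},\qquad N_0:=V(\sqrt\eta\,\tau_{\mathcal M})^{-d},\qquad \lambda:=\log\Big(3+\frac{DN}{\eta\varepsilon}\Big).
$$

1. There is a layered network of depth $O(\log(2+N/\eta))$ with
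$$
\sup_{\mathcal M(q)}|f-\Phi|\le L\varepsilon^\alpha,\qquad P(\Phi)\lesssim D\eta^{-(d-1)/2}N .
$$
2. For every $1\le\ell\le1+\sqrt{D\Lambda N}$ there is a layered network of depth $O(\ell+\lambda^2)$ with
$$
\sup_{\mathcal M(q)}|f-\Phi|\le2L\varepsilon^\alpha,\qquad P(\Phi)\lesssim\frac{D\Lambda N}{\ell}+D\ell+D\Lambda N_0\lambda^{d+3}. \tag{3}
$$
If skip connections from the input are allowed, the term $D\ell$ can be replaced by $\ell$.

All these networks use $O(N)$ values of $g$ and satisfy $\log B(\Phi)\lesssim\lambda$.

The proof is in Section 5. The last term of (3) is polylogarithmic in $1/\varepsilon$. The restriction on $\varepsilon$ is milder than the condition $\varepsilon\lesssim\eta^2\tau_{\mathcal M}$ under which the partition of unity in [5] is built.

For the converse, let $\mathcal F$ consist of all targets of Class 1 with given $d,D,q,\alpha$ and with $L=1$, $V\le1$ and $\tau_{\mathcal M}\ge\tau_0$. Here $\tau_0>0$ is a small constant depending only on $d$, fixed in Section 6. The approximating network may depend on both $\mathcal M$ and $g$.

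**Theorem 4.** Let $q\in[\frac12,1)$, $\varepsilon\le c\sqrt\eta$ and $\varepsilon^{-d}\ge D\log(2/\eta)$. Suppose that each $f\in\mathcal F$ is approximated on its tube, with uniform error less than $\varepsilon^\alpha/2$, by a network with at most $P$ nonzero parameters. Skip connections and arbitrary real weights are allowed. Then
$$
P\gtrsim\sqrt\Gamma\,\varepsilon^{-d/2},\qquad \Gamma:=\begin{cases}D\Lambda,&d=1,\\ \Lambda+D\sqrt\Lambda,&d\ge2.\end{cases}
$$
If the networks have depth at most $\ell$, then also $P\gtrsim\Lambda\varepsilon^{-d}/(\ell\log(1/\varepsilon))$.

The proof is in Section 6. Together, the two theorems determine the worst-case error
$$
E(P):=\sup_{f\in\mathcal F}\ \inf_{P(\Phi)\le P}\ \sup_{\mathcal M(q)}|f-\Phi|.
$$

**Corollary 5.** Let $q\in[\frac12,1)$ and $P\ge P_0(d,D,q)$. For both types of network,
$$
E(P)\asymp\Lambda^{\alpha/d}P^{-2\alpha/d},
$$
with constants depending only on $d$ and $D$. With skip connections we also have $E(P)\asymp(D/P^2)^{\alpha/d}$ with constants depending only on $d$ and $q$, and, if $d=1$, $E(P)\asymp(D\Lambda/P^2)^\alpha$ with absolute constants.

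*Proof.* In (3), take $\ell=1+\sqrt{\Lambda N}$ for layered networks and $\ell=1+\sqrt{D\Lambda N}$ otherwise. The last term is negligible for small $\varepsilon$. The lower bounds follow from Theorem 4, since $\Gamma\gtrsim\max\{D,\Lambda\}$. ∎

**Remark 6.** Like other constructions with squared rates, part 2 of Theorem 3 uses high-precision weights that depend discontinuously on the target. It does not give a faster statistical rate. Part 1 uses no digit encoding, and the values of $g$ enter only as biases.

## 3 Main result: smoother targets

For $s>0$, let $\mathcal H^s$ be the space of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being Hölder with exponent $s+1-\lceil s\rceil$. Let $\gamma_z$ be the local inverse of $y\mapsto A(z)^\top(y-z)$ on $\mathcal M$, constructed in Lemma 14.

**Class 2.** Let $\beta\ge2$ and $1\le\alpha\le\beta$. The target is $f=g\circ\pi_{\mathcal M}$ on $\mathcal M(q)\subseteq[0,1]^D$, with $g:\mathcal M\to[0,1]$, $V\le1$ and $\tau_{\mathcal M}\ge\tau_0$. For every $z\in\mathcal M$, the norms $\|\gamma_z\|_{\mathcal H^\beta}$ and $\|g\circ\gamma_z\|_{\mathcal H^\alpha}$ on $B(0,\tau_0/24)$ are at most $K_0$.

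**Theorem 7.** Fix $d,D,\alpha,\beta,q$ and a sufficiently large $K_0$. For both types of network, the worst-case uniform error over Class 2 with $P$ nonzero parameters has exact order $P^{-2s/d}$ as $P\to\infty$, where
$$
s=\alpha\quad\text{if }q=0,\qquad s=\min\{\alpha,\beta-1\}\quad\text{if }0<q<1 .
$$
The constants may depend on all the fixed quantities.

The proof is in Section 7. A conclusion of [5] is that the tube admits the same rate as the manifold. Theorem 7 shows that this persists exactly when $\alpha\le\beta-1$.

## 4 Preparatory material: ReLU calculus

Since $t=t_+-(-t)_+$, carrying one number through one layer costs $O(1)$ parameters. Using this identity at each interface, any number of networks can be composed so that depths and sizes add, up to an absolute factor. Clipping to an interval costs $O(1)$ parameters.

**Lemma 8.** Layered networks can compute the following.

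1. The maximum or minimum of $n$ numbers, with depth $O(\log2n)$ and $O(n)$ parameters.
2. All prefix sums of $n$ numbers, or their increasing rearrangement, with depth $O(\log 2n)$ and $O(n\log2n)$ parameters.
3. The product of two numbers in $[-a,a]$, $a\ge2$, up to error $1/a$, with $O(\log a)$ layers and parameters and with weights polynomial in $a$.
4. Any map $\{1,\dots,K\}\to[0,K]$ that is affine on each of $m$ consecutive blocks, with two layers, $O(m)$ parameters and weights $O(K)$.

*Proof.* For 1, arrange $\max\{s,t\}=t+(s-t)_+$ in a binary tree. For prefix sums, add to each entry in round $j\ge0$ the entry $2^j$ places before it. For sorting, use the comparator network of depth $O(\log n)$ from [2]. Part 3 is [20, Proposition 3], and part 4 is piecewise linear interpolation. ∎

The next three lemmas are proved in Section 9.2. The first is a form of bit extraction [3, 21], with a Cantor-set encoding as in [18].

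**Lemma 9.** Given $K$ strings in $\{0,1\}^b$ and $\ell\ge1$, there is a layered network that maps each $i\in\{1,\dots,K\}$ to the $i$-th string. It has depth $O(\ell)$, weights $O(K+\ell)$ and $O(Kb/\ell+\ell+b\log2b)$ parameters.

**Lemma 10.** Let $m\in\mathbb N$. The vectors $u\in\mathbb Z^D$ with $|u|\le m\sqrt D$ have binary codes of a common length $O(D\log2m)$. One layered network recovers $u$ from its code, with depth $O(\log2D)$, weights $O(mD)$ and $O(D\log(2mD))$ parameters.

The lower bounds use the counting method of [9, 3].

**Lemma 11.** Fix $x_1,\dots,x_m\in\mathbb R^D$ and $t_1,\dots,t_m\in\mathbb R$. Networks with skip connections and at most $P$ nonzero parameters produce at most $\exp(CP(P+\log(mD)))$ vectors $(\mathbf 1[\Phi(x_i)>t_i])_{i\le m}$. Those of depth at most $\ell$ produce at most $\exp(CP\ell\log(mDP))$ such vectors.

For Theorem 7 only, we need the optimal rate on a cube.

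**Theorem 12** ([17, Theorem 2], applied to $\mathcal H^s\subset B^s_{\infty,\infty}$; see also [22]). For $s>0$ and $\xi\in(0,1)$, every function in the unit ball of $\mathcal H^s([0,1]^d)$ is uniformly within $\xi$ of a layered network of width $O(1)$ and depth at most $C_{s,d}\,\xi^{-d/(2s)}$.

## 5 Proof of Theorem 3

In this section $x\in\mathcal M(q)$, $v=\pi_{\mathcal M}(x)$ and $h(y):=|x-y|^2$.

### 5.1 Proof sketch and comparison with earlier constructions

The network in [5] normalizes a partition of unity, and the division causes the factor $\eta^{-8d}$. We compare the values of $h$ at finitely many points instead. Their differences are affine in $x$, so this needs no division. Exact minimization over finitely many scores also appears in [8].

By (2), locating $v$ to accuracy $\varepsilon$ amounts to minimizing $h$ to accuracy $\eta\varepsilon^2$. A grid of mesh $\sqrt\eta\,\varepsilon$ would achieve this with about $\eta^{-d/2}N$ points. We keep only the grid points on the walls of cubes of side $\varepsilon$, about $\eta^{-(d-1)/2}N$ in all. These need not contain a good minimizer of $h$, but the best of them is still close to $v$. The reason is that the gradient flow of $h$ from a distant point must cross a wall of the cube containing $v$, and it decreases $h$ on the way.

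For part 2, we store the sample points in tables and search from coarse to fine scales, in the manner of a cover tree [4]. Coding successive differences, an idea from [11] used for networks in [21], avoids a factor $\log(1/\varepsilon)$. A continuous network cannot output an integer table address for every input. We therefore maintain $O(1)$ candidate addresses, each with a penalty that suppresses it when it is invalid.

### 5.2 Proof details

We begin with a variant of Federer's monotonicity estimate that involves only the local reach at $v$.

**Proposition 13.** Let $X(y):=\Pi_y(x-y)$. For $y\in\mathcal M\cap B(v,\tau(v))$,
$$
2\langle X(y),v-y\rangle\ge\eta|y-v|^2. \tag{4}
$$
Along the flow $\dot y=X(y)$ started at such a point, $|y-v|$ decreases to zero and $h(y)-\frac\eta2|y-v|^2$ is nonincreasing.

*Proof.* Put $X=X(y)$ and $x'=x-X$, so that $\Pi_y(x'-y)=0$. Since $\langle X,x-y\rangle=|X|^2$,
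$$
|x'-y|^2=h(y)-|X|^2,\qquad |x'-v|^2=h(v)-|X|^2+2\langle X,v-y\rangle .
$$
If (4) fails, then
$$
|x'-v|^2<h(v)+\eta|y-v|^2-|X|^2 .
$$
The right side is at most $(q^2+\eta)\tau(v)^2\le\tau(v)^2$, so $\pi_{\mathcal M}(x')=y$ by Lemma 2(1). By (2), the right side is also at most $|x'-y|^2$. Thus $v$ is strictly closer to $x'$ than $y$ is, a contradiction.

The field $X$ is $C^1$ on the compact manifold, so its flow exists for all times. By (4), $\frac{d}{dt}|y-v|^2\le-\eta|y-v|^2$. Hence the trajectory stays in the ball and converges to $v$. Inequality (4) also gives $2|X|\ge\eta|y-v|$, so
$$
\frac d{dt}\Big(h(y)-\frac\eta2|y-v|^2\Big)=-2|X|^2+\eta\langle X,v-y\rangle\le0. \qquad ∎
$$

The following chart estimates are standard in terms of the global reach. We need the local version, which is proved in Section 9.1.

**Lemma 14.** Let $z\in\mathcal M$.

1. If $y\in\mathcal M\cap B(z,\tau(z))$, then $d_{\mathcal M}(y,z)\le2|y-z|$.
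2. There is a $C^2$ diffeomorphism $\gamma_z$ from $B(0,\tau(z)/24)\subset\mathbb R^d$ onto an open subset of $\mathcal M$ containing $\mathcal M\cap B(z,\tau(z)/24)$, such that
$$
A(z)^\top(\gamma_z(t)-z)=t,\qquad |\xi|\le|\gamma_z'\xi|\le2|\xi|,\qquad |\gamma_z''[\xi,\xi]|\le\frac{12|\xi|^2}{\tau(z)} .
$$
3. We have $V\gtrsim\tau_{\mathcal M}^d$. For $r\le c\tau_{\mathcal M}$, an $r$-net of $\mathcal M$ has $O(Vr^{-d})$ points. It splits into at most $\chi=\chi(d)$ classes, each with pairwise distances greater than $8r$.

In particular $N\ge N_0\gtrsim1$. Since $\varepsilon\le\tau(z)\le\sqrt D$, the logarithms of $D$, $N$, $1/\eta$ and $1/\varepsilon$ are all at most $C\lambda$.

Put $k:=\lceil\eta^{-1/2}\rceil$. For a closed cube $S\subset\mathbb R^d$ of side $\sigma$, let $S^\ast$ be the set of vertices of its subdivision of mesh $\sigma/k$ that lie on $\partial S$.

**Proposition 15.** There is an integer $a=a(d)\ge2$ with the following property. Let $S$ be a cube of side $\sigma\le c\sqrt\eta\,\tau_{\mathcal M}$ in the domain of $\gamma_z$, with $v\in\gamma_z(S)$. Put $h_S:=\min_{S^\ast}h\circ\gamma_z$. Then for all $y\in\mathcal M$,
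$$
h(y)\le h_S+3\eta\sigma^2\quad\Longrightarrow\quad|y-v|\le a\sigma .
$$

*Proof.* On $S$ we have $|\gamma_z-v|\le2\sqrt d\,\sigma$ and $|x-\gamma_z|\lesssim\tau(z)$. By Lemma 14, the Hessian of $h\circ\gamma_z$ on $S$ is therefore $O(1)$.

A minimizer of $h\circ\gamma_z$ on $\partial S$ lies in the relative interior of some face, possibly a vertex. The derivatives along that face vanish there, and the face contains a point of $S^\ast$ within distance $\sqrt d\,\sigma/k$. Taylor's formula gives
$$
h_S\le\min_{\partial S}h\circ\gamma_z+C\eta\sigma^2. \tag{5}
$$

Let $h(y)\le h_S+3\eta\sigma^2$. We may assume $y\notin\gamma_z(S)$. Both inequalities in (2) together give $\eta|y-v|^2\le(8d+3)\sigma^2$. Hence $|y-v|<\tau_{\mathcal M}$ if $c$ is small, and Proposition 13 applies.

The trajectory from $y$, together with its limit $v$, is connected. It therefore contains a point $w$ of the boundary $\gamma_z(\partial S)$ of $\gamma_z(S)$. By monotonicity along the flow and (5),
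$$
\tfrac\eta2|y-v|^2\le h(y)-h(w)+\tfrac\eta2|w-v|^2\le(3+C+2d)\,\eta\sigma^2 . \qquad ∎
$$

The networks below all satisfy a guarantee of the following form.

**Definition 16.** A network $\Phi$ *resolves* a function $G:\mathcal M\to[0,1]$ *at scale* $\rho$ if, for all $x\in\mathcal M(q)$,
$$
\inf_{y\in\mathcal M,\,|y-v|\le\rho}G(y)\ \le\ \Phi(x)\ \le\sup_{y\in\mathcal M,\,|y-v|\le\rho}G(y).
$$
For vector-valued $G$ this is required in each component. The function $G$ need not be continuous.

**Lemma 17.** Consider finitely many $G_i\in[0,1]$ and $p_i\ge0$ with $\min_ip_i=0$. Suppose that $p_i<1$ implies $G_i=G(y_i)$ for some $y_i\in\mathcal M$ with $|y_i-v|\le\rho$. Then $\max_i(G_i-p_i)$ lies between the two bounds of Definition 16.

*Proof.* An index with $p_i=0$ gives the lower bound. Terms with $p_i<1$ are at most $G(y_i)$, and all other terms are nonpositive. ∎

Fix $\rho_*:=c_1\sqrt\eta\,\tau_{\mathcal M}$. The constant $c_1=c_1(d)\le1/6$ is so small that Lemma 14(3) and Proposition 15 apply at all scales up to $\rho_*$, and that $[-3\rho_*,3\rho_*]^d$ lies in every chart domain.

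Given $\rho\le\rho_*$, put $\sigma:=\rho/a$. For $n\in\mathbb N$ define the sampled skeleton
$$
T_n:=\big\{t\in[-n\sigma,n\sigma]^d\cap\tfrac\sigma k\mathbb Z^d:\ \text{some coordinate of }t\text{ lies in }\sigma\mathbb Z\big\}.
$$
It has $O(n^dk^{d-1})$ points. If $|v-z|\le n\sigma\le3\rho_*$, then $T_n$ contains $S^\ast$ for a cube $S$ with $v\in\gamma_z(S)$. In that case Proposition 15 gives, for $y\in\mathcal M$,
$$
h(y)\le\min_{T_n}h\circ\gamma_z+3\eta\sigma^2\quad\Longrightarrow\quad|y-v|\le\rho. \tag{6}
$$

**Proposition 18.** For $\rho\le\rho_*$, every $G:\mathcal M\to[0,1]$ is resolved at scale $\rho$ by a layered network of depth $O(\log(2+kV\rho^{-d}))$, with $O(Dk^{d-1}V\rho^{-d})$ parameters of magnitude $O(D/(\eta\rho^2))$.

*Proof.* Let $Z$ be a $\rho$-net and $Y=\bigcup_{z\in Z}\gamma_z(T_a)$, so that $\#Y\lesssim k^{d-1}V\rho^{-d}$. Define
$$
s_y(x):=\frac{2\langle x,y\rangle-|y|^2}{\eta\sigma^2},\qquad \Phi(x):=\max_{y\in Y}\big(G(y)+s_y(x)\big)-\max_{y\in Y}s_y(x).
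$$
Then $\Phi(x)=\max_y(G(y)-p_y)$ with $p_y=(h(y)-\min_Yh)/(\eta\sigma^2)$. Some $z\in Z$ satisfies $|v-z|\le\rho=a\sigma$. By (6), $p_y<1$ therefore implies $|y-v|\le\rho$. Apply Lemma 17 and Lemma 8(1). ∎

We next define the table addresses. For $r\le\rho_*$, take an $r$-net $\{z_1,\dots,z_K\}$ and split it into nonempty classes $Z_j$ as in Lemma 14(3). Let $I_j(y)$ be the index of a point of $Z_j$ nearest to $y$, and let $W_j(y):=\mathbf 1[\operatorname{dist}(y,Z_j)>2r]$. The *address map* is $G_r:=(I_j/K,\,W_j)_j$.

**Lemma 19.** Suppose $(\hat I_j/K,\hat W_j)_j$ resolves $G_r$ at scale $r$. Then $\min_j\hat W_j(x)=0$. If $\hat W_j(x)<1$, then $i=\hat I_j(x)$ is an integer and $|v-z_i|\le3r$.

*Proof.* Some net point is within $r$ of $v$. For its class, $W_j$ vanishes within distance $r$ of $v$, so $\hat W_j(x)=0$. All $\hat W_j(x)$ are nonnegative.

If $\hat W_j(x)<1$, then $W_j$ vanishes somewhere within distance $r$ of $v$. Hence $|v-z_i|\le3r$ for some $z_i\in Z_j$. Every $y$ with $|y-v|\le r$ is within $4r$ of $z_i$ and more than $4r$ from the rest of $Z_j$. So $I_j(y)=i$ for all these $y$, which forces $\hat I_j(x)=i$. ∎

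The main step passes from one scale to the next. Put $R:=\lceil4\lambda\rceil$.

**Proposition 20.** Let $c_1\varepsilon\le\rho\le\rho_*/R$, $r=R\rho$ and $\ell\ge1$. Let $J$ be a map on $\mathcal M$ with at most $2\chi$ components, each with values in $\{0,\dots,n\}$, where $\log n\lesssim\lambda$. Put $\vartheta=1$ if each component changes by at most one between points at distance at most $\rho$, and $\vartheta=\lambda$ otherwise.

Then a network that resolves $G_r$ at scale $r$ can be extended to one that resolves $J/n$ at scale $\rho$. The extension has $O(\ell+\lambda)$ layers and
$$
O\big(\vartheta D\Lambda V\rho^{-d}/\ell+\ell+D\Lambda\lambda^{d+2}\big) \tag{7}
$$
parameters, of magnitude at most $e^{C\lambda}+C\ell$. It is layered, except that it reads $x$.

*Proof.* Let $T=T_{3aR}\subset[-3r,3r]^d$. We cover $T$ by *rows*, which are arithmetic progressions of step length $\delta$.

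- For $d=1$, the set $T$ is a single row, and $\delta=\sigma$.
- For $d\ge2$, we split each of the hyperplane grids forming $T$ into parallel coordinate lines, and $\delta=\sigma/k$.

Every row has at least $R\ge\lambda$ entries, and the total number of entries is $O(R^dk^{d-1})$.

**1. Encoding.** We prepare a record for each point $z$ of the $r$-net. Let $\kappa$ be the largest integer power of two not exceeding $c\eta\sigma^2/(\sqrt D\,\tau(z))$. Then $e^{-C\lambda}\le\kappa\le1$. For $t\in T$, round $\gamma_z(t)/\kappa$ coordinatewise to $u_t\in\mathbb Z^D$, so that $|\kappa u_t-\gamma_z(t)|\le\kappa\sqrt D/2$.

If $|v-z|\le3r$, then $|x-\gamma_z(t)|\lesssim\tau(z)$. For small $c$ this gives
$$
\big||x-\kappa u_t|^2-h(\gamma_z(t))\big|\le\eta\sigma^2/2. \tag{8}
$$
By Lemma 14(2), the second differences of $u_t$ along a row have norm at most
$$
\frac{12\delta^2}{\tau(z)\kappa}+2\sqrt D\le m\sqrt D .
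$$
The integer $m$ can be chosen independently of $z$, with $m\lesssim1$ for $d\ge2$ and $m\lesssim1/\eta$ for $d=1$.

The record contains $\kappa$ in binary. For each row it contains the first two vectors $u_t$ in binary, which takes $O(D\lambda)$ bits, and the second differences in the code of Lemma 10. Since rows have at least $\lambda$ entries, this amounts to $O(DR^dk^{d-1}\log2m)=O(D\Lambda R^d)$ bits in total.

The record also contains the labels $J(\gamma_z(t))$. If $\vartheta=\lambda$, we write them all in binary. If $\vartheta=1$, we write the first label of each row in binary and then the increments, whose components lie in $\{-1,0,1\}$.

All records have the same format and a common length $b\lesssim\vartheta D\Lambda R^d$. There are $K\lesssim Vr^{-d}$ records, so $Kb\lesssim\vartheta D\Lambda V\rho^{-d}$.

**2. Decoding.** For each class $j$, feed $\hat I_j(x)$ into the network of Lemma 9, and carry $\hat W_j(x)$ alongside. Since $b\log2b\lesssim D\Lambda\lambda^{d+2}$, the cost is within (7).

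Binary numbers are decoded by linear maps, and second differences by Lemma 10. Two rounds of prefix sums then give all $u_t$, and at most one round gives the labels. We divide the labels by $n$, clip them to $[0,1]$, and call the results $G_{j,t}$.

Using Lemma 8(3) twice per coordinate, we compute numbers $\tilde h_{j,t}$ that approximate $|x-\kappa u_t|^2$ within $\eta\sigma^2/2$. All magnitudes and inverse accuracies are at most $e^{C\lambda}$. The computations after the table therefore take $O(\lambda)$ layers and $O(DR^dk^{d-1}\lambda)$ parameters.

If $\hat W_j(x)<1$, Lemma 19 shows that the record of a point $z$ with $|v-z|\le3r$ is read exactly. By (8), we then have
$$
G_{j,t}=J(\gamma_z(t))/n,\qquad|\tilde h_{j,t}-h(\gamma_z(t))|\le\eta\sigma^2. \tag{9}
$$
For the other classes we use only that $G_{j,t}$ has components in $[0,1]$.

**3. Selection.** Put
$$
p_{j,t}:=\hat W_j(x)+\frac{\tilde h_{j,t}-\min_{t'\in T}\tilde h_{j,t'}}{\eta\sigma^2},
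$$
and output $\max_{j,t}(G_{j,t}-p_{j,t})$ in each component. The penalties are nonnegative, and one of them vanishes by Lemma 19.

If $p_{j,t}<1$, then $\hat W_j(x)<1$, so (9) holds. It follows that $h(\gamma_z(t))\le\min_Th\circ\gamma_z+3\eta\sigma^2$. By (6), $|\gamma_z(t)-v|\le\rho$. Lemma 17 completes the proof. ∎

**Proof of Theorem 3.** Let $\rho_0=c_1\varepsilon\le\rho_*$, let $Z$ be a $\rho_0$-net, and let $z(y)$ be a point of $Z$ nearest to $y$. We query $g$ at the $n:=\#Z\lesssim N$ points of $Z$. Put $\xi=L\varepsilon^\alpha$. By Lemma 14(1) and $c_1\le1/6$,
$$
|g(y)-g(y')|\le\xi\qquad\text{whenever }|y-y'|\le3\rho_0. \tag{10}
$$
In particular, $|g(z(y))-f(x)|\le\xi$ whenever $|y-v|\le\rho_0$. Proposition 18 with $G(y)=g(z(y))$ and $\rho=\rho_0$ proves part 1.

For part 2 we may assume $\xi\le1$, since otherwise the zero network suffices. Put $g_0=\min_Zg$ and
$$
J(y):=\lfloor(g(z(y))-g_0)/\xi\rfloor .
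$$
Since $\mathcal M$ is connected, any two points of $Z$ are joined by a chain in $Z$ with steps of length at most $2\rho_0$. Thus (10) gives $0\le J\le n$. It also gives $|J(y)-J(y')|\le1$ for $|y-y'|\le\rho_0$. If $\tilde\Phi$ resolves $J/n$ at scale $\rho_0$, then $\Phi=g_0+\xi n\tilde\Phi$ is within $2\xi$ of $f$.

To construct $\tilde\Phi$, let $\rho_i=R^i\rho_0$, and let $i_*\lesssim\lambda$ be the largest index with $\rho_{i_*}\le\rho_*$. We resolve $G_{\rho_i}$ at scale $\rho_i$ for $i=i_*,\dots,1$, and finally $J/n$ at scale $\rho_0$.

At level $i_*$ we use Proposition 18. Since $\rho_{i_*}>\rho_*/R$, this takes $O(\lambda)$ layers and $O(D\Lambda N_0R^d)$ parameters.

At each level $i<i_*$ we use Proposition 20 with $\ell_i=\lceil2^{-i}\ell\rceil$. We have $\vartheta=1$ at level $0$ and $\vartheta\le\lambda$ elsewhere. As $R\ge4\lambda$, this gives $\vartheta V\rho_i^{-d}\lesssim4^{-i}N$. Summing (7), these levels use
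$$
\lesssim\sum_{i<i_*}\Big(2^{-i}\frac{D\Lambda N}\ell+2^{-i}\ell+D\Lambda\lambda^{d+2}\Big)\lesssim\frac{D\Lambda N}{\ell}+\ell+D\Lambda\lambda^{d+3}
$$
parameters and $O(\ell+\lambda^2)$ layers. All weights are at most $e^{C\lambda}$.

This proves the bound with skip connections. Carrying $x$ through all layers makes the network layered and adds $O(D(\ell+\lambda^2))$ parameters, which gives (3). ∎

## 6 Proof of Theorem 4

We keep $g$ fixed as a function of the first coordinate and vary the manifold. Perturbing a flat piece by bumps is standard in manifold estimation, see for instance [1]. Here we first add ridges of almost maximal curvature. We then tilt small pieces of each ridge, and these tilts are amplified near the centers of curvature.

Fix a smooth compact convex hypersurface $\mathcal M_0\subset\mathbb R^{d+1}\subseteq\mathbb R^D$ that has reach at least $2$ and contains $[-1,2]^d\times\{0\}$. A large dilate of the boundary of a smooth convex body with a flat facet will do. For $\phi\in C_c^\infty((0,1)^d;\mathbb R^{D-d})$, let $\mathcal M_\phi$ be obtained by replacing this flat piece with the graph of $\phi$.

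**Lemma 21.** Let $r\in(0,1]$. If $\|\phi\|_{C^1}\le c$ and $|\phi''[\xi,\xi]|\le|\xi|^2/r$ everywhere, then $\mathcal M_\phi$ has reach at least $r$.

*Proof.* By [6, Theorem 4.18], the reach is at least $r$ if and only if
$$
\frac{|\Pi_y^\perp(y'-y)|}{|y'-y|^2}\le\frac1{2r}\qquad\text{for all }y\ne y'\text{ in }\mathcal M_\phi .
$$
If both points lie on the graph over $[-1,2]^d$, this follows from Taylor's formula. If neither lies on the graph over $[0,1]^d$, the ratio is the same as for $\mathcal M_0$, hence at most $1/4$. In the remaining case, the corresponding points of $\mathcal M_0$ are at distance $\gtrsim1$. The ratio is then at most $1/4+C\|\phi\|_{C^1}\le1/2$. ∎

These manifolds have volume and diameter $O(1)$, and by Lemma 2(2) their tubes have diameter $O(1)$. A fixed translation and a dilation by a constant $\varrho=\varrho(d)$ therefore ensure $V\le1$ and $\mathcal M(q)\subseteq[0,1]^D$. We set $\tau_0:=\varrho/2$. The dilation only changes $\varepsilon$ by a constant factor, if $g$ is multiplied by $\varrho^\alpha$. So we work with the unscaled manifolds.

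**Proof of Theorem 4.**

**1. The tilts.** Fix a unit vector $e\in\mathbb R^{D-d}$. We use one of three finite sets $\mathcal E\subset\{\nu\in\mathbb R^{D-d}:|\nu|\le\mu\}$.

- (i) For $d=1$, take $\mu=24$ and a $12\sqrt\eta$-net of this ball. Then $\log\#\mathcal E\asymp D\log(2/\eta)$.
- (ii) For $d\ge2$, take $\mu=14\eta$ and $\mathcal E=\{0,\mu e\}$.
- (iii) For $d\ge2$ and $D\ge d+2$, take $\mu=24\sqrt\eta$ and a $12\sqrt\eta$-net of the ball of radius $\mu$ in $e^\perp$. Then $\log\#\mathcal E\asymp D$.

The cardinalities follow by comparing volumes, and $\mu\le24$ in all cases. For $\eta\le1/2$, convexity gives $q^{-3}\le1+14\eta$ and $q^{-6}\le1+126\eta$. Since $\max_\pm|e\pm\Delta|^2=1+2|\langle e,\Delta\rangle|+|\Delta|^2$, in each case
$$
\max_\pm|e\pm(\tilde\nu-\nu)|\ge q^{-3}\qquad\text{for distinct }\nu,\tilde\nu\in\mathcal E. \tag{11}
$$

**2. The manifolds.** Fix the following smooth compactly supported functions.

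- $p:\mathbb R\to\mathbb R$ with $p(s)=s^2/2$ on $[-1,1]$ and $|p''|\le1$, supported in some interval $(-s_*,s_*)$.
- $b:\mathbb R\to\mathbb R$ with $b(s)=s$ on $[-s_*,s_*]$ and $|b''|\le1/48$, supported in $(-n_*,n_*)$ for an integer $n_*$.
- $\psi:(-\frac12,\frac12)^{d-1}\to[0,1]$, equal to one near $0$.
- $\Psi:(0,1)^{d-1}\to[0,1]$, equal to one on $[\frac14,\frac34]^{d-1}$.

For $d=1$, read $\psi=\Psi=1$ and omit the variable $w$ below.

Let $\delta=C_1\sqrt\mu\,\varepsilon$ for a large constant $C_1$. Let $s_i$ run through $2n_*\varepsilon\mathbb Z\cap[\frac13,\frac23]$ and $w_j$ through $\delta\mathbb Z^{d-1}\cap[\frac13,\frac23]^{d-1}$. The number of cells $(i,j)$ is
$$
n\asymp\varepsilon^{-d}\mu^{-(d-1)/2}.
$$
For any choice of tilts $\nu_{ij}\in\mathcal E$, define
$$
\phi(s,w):=\varepsilon^2\sum_i\Big[p\Big(\frac{s-s_i}\varepsilon\Big)\Psi(w)\,e+\sum_jb\Big(\frac{s-s_i}\varepsilon\Big)\psi\Big(\frac{w-w_j}\delta\Big)\nu_{ij}\Big].
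$$
Then $\|\phi\|_{C^1}\lesssim\varepsilon$. At each point at most one $i$ and one $j$ contribute. The second derivative in a unit direction $(\xi,\omega)\in\mathbb R\times\mathbb R^{d-1}$ is
$$
\xi^2p''\Psi\,e+\xi^2b''\psi\,\nu_{ij}+\theta\nu_{ij}+\zeta ,
$$
where the scalar $\theta$ collects the terms with derivatives of $\psi$, and $\zeta$ collects those with derivatives of $\Psi$. If $C_1$ is large and $\varepsilon\le c\sqrt\eta$, then
$$
|\theta\nu_{ij}|\le C\Big(\frac{\sqrt\mu\,|\xi||\omega|}{C_1}+\frac{|\omega|^2}{C_1^2}\Big)\le\frac{\mu\xi^2+|\omega|^2}{96},
$$
$$
|\zeta|\le C(\varepsilon|\xi||\omega|+\varepsilon^2|\omega|^2)\le\frac{\eta\xi^2+|\omega|^2}4 .
$$

Where $|s-s_i|\ge s_*\varepsilon$, the terms involving $p$ vanish, and the norm of the second derivative is at most $\frac12+\frac14$. Elsewhere $b''=0$. In case (i) we have $\theta=0$ and $\zeta=0$, so the norm is at most $1$. In the other two cases,
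$$
|\xi^2p''\Psi e+\theta\nu_{ij}|\le\frac{|\omega|^2}{96}+\xi^2\cdot\begin{cases}1+\mu/96&\text{in case (ii)},\\ \sqrt{1+(\mu/96)^2}&\text{in case (iii), as }\nu_{ij}\perp e.\end{cases}
$$
Both factors are at most $1+\eta/2$. After adding $\zeta$, the norm is at most $1+\eta\le1/q$.

By Lemma 21, every $\mathcal M_\phi$ has reach at least $q$. We equip it with $g(y):=\operatorname{dist}(y_1,2\varepsilon\mathbb Z)^\alpha$, which has Hölder constant at most one.

**3. Test points.** Fix a cell $(i,j)$ and distinct $\nu,\tilde\nu\in\mathcal E$. If the cell carries $\nu$, then for $|s|\le\varepsilon$,
$$
\phi(s_i+s,w_j)=\tfrac12s^2e+\varepsilon s\nu,\qquad\partial_w\phi(s_i+s,w_j)=0 .
$$
A point $x=(s_i+x_1,w_j,u)$ therefore lies on the normal space through the graph point over $(s_i+s,w_j)$ exactly when
$$
x_1-s+\langle u-\tfrac12s^2e-\varepsilon s\nu,\ se+\varepsilon\nu\rangle=0. \tag{12}
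$$

By (11), there is a sign $\varsigma$ such that $\bar e:=e+\varsigma(\tilde\nu-\nu)$ has norm at least $q^{-3}$. Choose
$$
u:=\big(1+\varepsilon^2\langle\tfrac12e+\varsigma\tilde\nu,\ e+\varsigma\tilde\nu\rangle\big)\frac{\bar e}{|\bar e|^2},\qquad x_1:=-\varepsilon\langle u,\nu\rangle .
$$
Substitution shows that (12) holds for the tilt $\nu$ with $s=0$, and for the tilt $\tilde\nu$ with $s=\varsigma\varepsilon$.

In both cases the distance from $x$ to the graph point is at most
$$
|u-\phi|\sqrt{1+|\partial_s\phi|^2}\le q^3+C\varepsilon^2<q^2,
$$
because $q^2-q^3\ge\eta/4$. Since the reach is at least $q$, the point $x$ lies in the tube and projects to that graph point. Thus $f(x)=0$ whenever the cell carries $\nu$, and $f(x)=\varepsilon^\alpha$ whenever it carries $\tilde\nu$, regardless of the other cells.

**4. Counting.** We have constructed $m\le n(\#\mathcal E)^2$ test points. Networks approximating two different members of the family lie on opposite sides of $\varepsilon^\alpha/2$ at one of them. With $H:=n\log\#\mathcal E$, Lemma 11 gives
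$$
H\lesssim P(P+\log(mD)).
$$
By assumption, $n\gtrsim\varepsilon^{-d}\gtrsim D\log(2/\eta)\gtrsim\log\#\mathcal E$. Hence $\log(mD)\lesssim\sqrt H$, and $P\gtrsim\sqrt H$.

In cases (i), (ii) and (iii), $H$ is of order $D\Lambda\varepsilon^{-d}$, $\Lambda\varepsilon^{-d}$ and $D\sqrt\Lambda\,\varepsilon^{-d}$ respectively. If $d\ge2$ and $D=d+1$, case (ii) alone suffices. This proves the first claim.

For the second claim we may assume $P\le\Lambda\varepsilon^{-d}$. Then $\log(mDP)$ is $O(D\log(1/\varepsilon))$ in case (i) and $O(\log(1/\varepsilon))$ in case (ii). The bound $H\lesssim P\ell\log(mDP)$ from Lemma 11 finishes the proof. ∎

## 7 Proof of Theorem 7

In this section, constants may depend on all the fixed quantities. We unroll an iteration in chart coordinates, as Fu, Suzuki, Lee and Nitanda [7] do with Gauss–Newton steps. Increasing the accuracy geometrically along the iteration avoids a logarithmic loss.

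**1. Upper bound.** Let $\rho\le\rho_*$ be a small constant, let $Z$ be a $\rho$-net, and put $Q=[-3\rho,3\rho]^d$. Fix $z\in Z$ and suppose $|v-z|\le3\rho$. The function $F(t)=\frac12|x-\gamma_z(t)|^2$ has the critical point $t^*=A(z)^\top(v-z)\in Q$. With $y=\gamma_z(t)$,
$$
F''[\omega,\omega]=|\gamma_z'\omega|^2-\langle x-y,\gamma_z''[\omega,\omega]\rangle .
$$

This Hessian is bounded on $Q$, so $|\Pi_y(x-y)|\le|\nabla F(t)|\le C\rho$. By Lemma 2, $|x-y|\le q\tau(y)+C\rho$ and $|\Pi_y^\perp\gamma_z''[\omega,\omega]|\le|\gamma_z'\omega|^2/\tau(y)$. For small $\rho$ it follows that $\frac\eta2I\preceq F''\preceq C_0I$ on $Q$.

Consequently $t\mapsto t-\nabla F(t)/C_0$, followed by clipping to $Q$, is a contraction with fixed point $t^*$. Its Lipschitz constant is at most $\theta^2$ for a constant $\theta\in(0,1)$.

The gradient $\nabla F=\gamma_z'^\top\gamma_z-\gamma_z'^\top x$ is affine in $x$, with coefficients bounded in $\mathcal H^{\beta-1}(Q)$. By Theorem 12 and Lemma 8(3), it can be computed within $\theta^j$ using $O(\theta^{-jd/(2(\beta-1))})$ layers and parameters, including the cost of carrying $x$. Use this accuracy in step $j$, starting from $t_0=0$. Then
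$$
|t_j-t^*|\le\theta^2|t_{j-1}-t^*|+C\theta^j,\qquad\text{so}\qquad|t_j-t^*|\lesssim\theta^j .
$$

Given $\xi\in(0,1)$, stop at the first $j$ with $\theta^j\le\xi$. The sizes form a geometric sum of order $\xi^{-d/(2(\beta-1))}$. If $q=0$, then $t^*$ is affine in $x$, and we replace the iteration by this affine map.

Now apply the network of Theorem 12 for $g\circ\gamma_z$ with accuracy $\xi$, and clip to $[0,1]$. Since $g\circ\gamma_z$ is Lipschitz, the resulting network $\Phi_z$ has error $O(\xi)$ whenever $|v-z|\le3\rho$. Its depth and size are $O(\xi^{-d/(2s)})$.

By Proposition 18, a network $\hat W_z$ of constant size resolves $y\mapsto\mathbf 1[|y-z|>2\rho]$ at scale $\rho$. As in Lemma 19, $\min_z\hat W_z(x)=0$, and $\hat W_z(x)<1$ implies $|v-z|\le3\rho$. Hence $\max_{z\in Z}(\Phi_z-\hat W_z)$ approximates $f$ within $O(\xi)$ on all of $\mathcal M(q)$.

**2. Lower bound.** Let $t_1,\dots,t_n$ be the $n\asymp\varepsilon^{-d}$ points of $\varepsilon\mathbb Z^d\cap[\frac13,\frac23]^d$. Let $\psi:(-\frac12,\frac12)^d\to[0,1]$ be smooth, compactly supported and equal to one on $B(0,\frac14)$. We use two families indexed by $\omega\in\{0,1\}^n$.

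In the first, the manifold is $\mathcal M_0$. The function $g$ equals $c\varepsilon^\alpha\sum_i\omega_i\psi((t-t_i)/\varepsilon)$ on the flat piece and zero elsewhere. The value $f(t_i,0)$ depends only on $\omega_i$, with a gap of order $\varepsilon^\alpha$.

In the second, $q>0$, the function $g$ is a fixed nonconstant affine function of $y_1$, and the manifold is $\mathcal M_\phi$ with
$$
\phi(t)=\kappa\sum_i\omega_i\,(t-t_i)_1\,\psi\Big(\frac{t-t_i}\varepsilon\Big)e,\qquad\kappa:=c\varepsilon^{\beta-1}.
$$
Since $\beta\ge2$, Lemma 21 gives reach at least one. Over $B(t_i,\varepsilon/4)$ the graph is a plane of slope $\omega_i\kappa$. The perpendicular from $x_i=(t_i,\frac q2e)$ to this plane has length at most $q/2$. Its foot is displaced from $t_i$ by
$$
\omega_i\,\frac{q\kappa}{2(1+\kappa^2)}<\frac\varepsilon4
$$
in the first coordinate. So $x_i$ lies in the tube and this foot is its projection. The value $f(x_i)$ depends only on $\omega_i$, with a gap of order $\varepsilon^{\beta-1}$.

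The bump sums in the two families are bounded in $\mathcal H^\alpha$ and $\mathcal H^\beta$ respectively, uniformly in $\varepsilon$ and $\omega$. By Lemma 14(2) and the inverse function theorem, the corresponding norms in the charts $\gamma_z$ are uniformly bounded too. After the dilation of Section 6, both families thus belong to Class 2 for large $K_0$.

If the error is less than half the gap, the approximating networks realize all $2^n$ threshold patterns. Lemma 11 then gives $n\lesssim P(P+\log n)$, so $P\gtrsim\varepsilon^{-d/2}$. Taking $\varepsilon=CP^{-2/d}$ with $C$ large shows that the worst-case error is at least $cP^{-2s/d}$. ∎

## 8 Conclusion and future directions

For the projection-based class of [5], we have found the optimal network size as a function of the accuracy and the width of the tube. The cost of approaching the medial axis comes from describing the manifold, while the number of values of $g$ used does not depend on $q$.

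Two questions about the ambient dimension remain open. For $d\ge2$ and networks with skip connections, the joint factor in $D$ and $q$ lies between $(\Lambda+D\sqrt\Lambda)^{1/2}$ and $(D\Lambda)^{1/2}$. For layered networks and fixed $q$, the factor lies between $\sqrt D$ and $D$, because our construction carries the input through every layer.

## 9 Appendix

### 9.1 Proofs of the geometric lemmas

**Proof of Lemma 2.**

1. Assume $x'\ne y$, and let $t^*$ be the supremum of all $t\ge0$ with $\pi_{\mathcal M}(y+t(x'-y))=y$. These $t$ form an interval, and $t^*>0$ by the tubular neighborhood theorem. If $t^*$ is finite, then $y+t^*(x'-y)$ lies in the closure of the medial axis [6, Theorem 4.8(6)]. The segment $[y,x']$ lies in an open ball that misses the medial axis. Hence $t^*>1$.

2. Let $y$ be a point of $\mathcal M$ farthest from $v$, so that $\Pi_y(v-y)=0$. If $|y-v|<\tau(v)$, part 1 gives $\pi_{\mathcal M}(v)=y$, which is false. The function $\tau$ is $1$-Lipschitz because it is a distance function.

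3. For a normal vector $u$ at $v$ with $|u|<\tau(v)$, part 1 gives $\pi_{\mathcal M}(v+u)=v$. Thus $2\langle u,y-v\rangle\le|y-v|^2$. Take the supremum over $u$. Letting $y\to v$ along geodesics bounds the second fundamental form.

4. We have $|x-y|^2-|x-v|^2=|y-v|^2-2\langle u,y-v\rangle$. By part 3, the last term has absolute value at most $q|y-v|^2$. ∎

**Proof of Lemma 14.**

1. Apply Proposition 13 with $x=v=z$ and $q=0$. Then $|X|\ge|y-z|/2$, and
$$
\frac d{dt}|y-z|=-\frac{|X|^2}{|y-z|}\le-\frac{|X|}2 .
$$
So the trajectory from $y$ to $z$ has length at most $2|y-z|$.

2. Put $r=\tau(z)$ and $U=\mathcal M\cap B(z,r/12)$. On $U$ we have $\tau\ge r/2$. The derivative of $y\mapsto\Pi_y$ is bounded by the norm of the second fundamental form, hence by $2/r$. Integrating along the trajectory of part 1, which stays in $U$, gives $\|\Pi_y-\Pi_z\|\le1/3$ on $U$. By Lemma 2(3),
$$
|\Pi_z^\perp(y'-y)|\le\big(\tfrac16+\tfrac13\big)|y'-y|\qquad\text{for }y,y'\in U .
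$$
Therefore $y\mapsto A(z)^\top(y-z)$ is an injective local diffeomorphism on $U$ that shrinks distances by a factor of at most two.

   Its image is open. It is also relatively closed in $B(0,r/24)$, because the preimage of $t$ lies within $2|t|$ of $z$. So the image contains this ball. Let $\gamma_z$ be the inverse on the ball. All claims except the last are now immediate.

   Since $\Pi_z\gamma_z''=0$, we have $|\Pi_y\gamma_z''[\xi,\xi]|\le\frac13|\gamma_z''[\xi,\xi]|$ at $y=\gamma_z(t)$. The normal part has norm at most $\frac2r|\gamma_z'\xi|^2\le8|\xi|^2/r$. Together these give the bound $12|\xi|^2/r$.

3. By part 2, $\mathcal M\cap B(z,s)$ has volume $\asymp s^d$ for $s\le\tau_{\mathcal M}/24$. The balls of radius $r/2$ around the points of an $r$-net are disjoint. This bounds the size of the net and shows that each net point has $O(1)$ others within distance $8r$. A greedy coloring gives the classes. ∎

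### 9.2 Proofs of the network lemmas

**Proof of Lemma 9.** By padding, we may assume that $b$ and $\ell$ are powers of two. Encode a finite bit string $\omega$ by the *word* $w=\sum_{j\ge1}2\omega_j3^{-j}\in[0,1]$. Its first bit is $\omega_1=(3w-1)_+-(3w-2)_+$. Deleting this bit gives the word $\mathsf Sw=3w-2\omega_1$.

To unpack the first $n$ bits, where $n$ is a power of two, compute $(w,\mathsf S^{n/2}w)$ and recursively unpack $n/2$ bits from each component in parallel. This takes depth $O(n)$ and $O(n\log2n)$ parameters.

If $\ell\le b$, split each string into $b/\ell$ words of $\ell$ bits. By Lemma 8(4), each word is computed from $i$ with $O(K)$ parameters. Then unpack all words in parallel.

If $\ell>b$, concatenate each block of $m=\ell/b$ consecutive strings into one word. Lemma 8(4) computes from $i$ the word $w$ of its block and its offset $o\in\{0,\dots,m-1\}$, using $O(K/m+1)$ parameters. A network of constant width and depth $O(\ell)$ then computes
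$$
\sum_{j=0}^{m-1}\big(\mathsf S^{jb}w-|o-j|\big)_+=\mathsf S^{ob}w .
$$
Unpack the first $b$ bits of this word. ∎

**Proof of Lemma 10.** Write $(u_+,(-u)_+)=mu'+u''$ with nonnegative integer vectors $u',u''$ of length $2D$ and $u''_i<m$. Store $u''$ in binary.

We have $\sum_iu_i'\le\sqrt D|u|/m\le D$. So we can store $u'$ as the string $\omega\in\{0,1\}^{3D}$ with ones at the positions $j_i=i+u_1'+\dots+u_i'$, for $1\le i\le2D$. Sorting the numbers $j\omega_j$ by Lemma 8(2) yields $D$ zeros followed by $j_1<\dots<j_{2D}$. The vector $u$ is an affine function of these numbers and the bits of $u''$. ∎

**Proof of Lemma 11.** Hidden neurons with no nonzero incoming weight or bias can be deleted. So we may assume there are at most $P$ hidden neurons, and the positions of the $P$ parameters can be chosen in at most $(P+D+2)^{2P}$ ways. Fix these positions.

We use Warren's bound [19] in the following form (see [9]): $s$ polynomials of degree at most $r$ in $P$ real variables take at most $(Csr)^P$ sign patterns in $\{-,0,+\}^s$.

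For each $x_i$ and each of the at most $2^P$ activation patterns, the preactivations and the output minus $t_i$ are polynomials of degree at most $P$ in the parameters. The signs of these at most $m(P+1)2^P$ polynomials determine the vector in question. This gives the first bound.

For the second bound, apply Warren's bound one layer at a time. Once the signs in the earlier layers are fixed at all $x_i$, the next layer involves at most $m(P+1)$ polynomials. Each choice of positions therefore yields at most $(CmP^2)^{P\ell}$ vectors. ∎
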